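# How Fast Can Gaussian Belief Propagation Converge on a Loopy Markov Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian belief propagation (BP) terminates on a tree, and its means converge exponentially on a walk-summable loopy network. Known rate estimates are upper bounds that ignore the signs of the couplings. This paper asks how much speed can be gained from cancellation between loops. We show that convergence on a loopy network is never faster than exponential, and we give lower bounds on the rate that hold for all signs. For a given minimum degree and coupling strength the bound is sharp, and it is attained exactly by Ramanujan signings of regular graphs. In contrast, no subnetwork imposes a limit: weakly coupled loops can be attached to any walk-summable model so that its means converge at an arbitrarily fast exponential rate, while its variances are not accelerated.

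**Index Terms.** Gaussian belief propagation, Markov networks, walk summability, convergence rate, non-backtracking matrix.

## I. Introduction

Belief propagation [1] computes marginal densities on a Markov network by passing messages between neighbours. For Gaussian densities it is exact on trees after finitely many iterations. On loopy graphs the means converge to the correct values under diagonal dominance [2] and, more generally, under walk summability [3]. Necessary and sufficient conditions involving a spectral radius were given in [4].

The speed of convergence was bounded in [5] under diagonal dominance. Zhang and Fu [6] showed that for a walk-summable information matrix $I-R$ the rate is at most $\rho(\bar R)$, where $\bar R=\{|r_{ij}|\}$. Their two simulations use couplings of both signs. The measured rates are about $0.30$ and $0.29$, against bounds of $0.61$ and $0.97$. This suggests that loops of opposite sign cancel, and raises the opposite question to that of [6]: *how fast can the algorithm be on a loopy network?* We know of no earlier lower bound that covers arbitrary signs and weights.

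Our answer has three parts.

- The rate is positive on every loopy graph. For almost every model it equals the spectral radius of a weighted non-backtracking matrix (Theorems 1 and 2).
- This spectral radius has explicit lower bounds that do not depend on the signs, and the fastest models of given minimum degree and coupling strength can be identified (Theorems 3 and 4).
- Such bounds must involve the whole network. Any model can be extended by weakly coupled nodes so that the rate is as small as desired (Theorem 5).

The non-backtracking matrix was connected with Gaussian BP in [7], [8]. The closest results to our lower bounds concern its unsigned version. Kotani and Sunada [9] bound its non-real eigenvalues in terms of the degrees, and McKenzie [10] proves an asymptotic Alon–Boppana bound for graphs converging to a Galton–Watson tree. Mulas and Torres [11] count its real eigenvalues by an inertia argument, allowing positive node weights, and they also use the vanishing trace of its square. Lemma 4 below locates real eigenvalues for signed edge weights, which is what makes this approach quantitative.

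Section II formulates the problem and Section III collects the tools. Section IV contains the rate analysis, Section V gives examples and Section VI concludes.

## II. Problem Formulation

Let $\mathcal G$ be a connected simple graph with $n\ge2$ nodes and $m$ edges. Node $i$ has neighbour set $\mathcal N_i$ and degree $d_i$. Consider the density proportional to $\exp\{-\frac12x^TAx+b^Tx\}$, where $A=I-R$ is symmetric with unit diagonal and $r_{ij}\ne0$ exactly on the edges. Its mean is $\mu=A^{-1}b$. We assume throughout that $A$ is *walk-summable*, that is, $\bar\rho:=\rho(\bar R)<1$.

The algorithm starts from $a_{i\to j}(0)=1$ and $b_{i\to j}(0)=b_i$, and iterates

$$
a_{i\to j}(k)=1-\sum_{l\in\mathcal N_i\setminus j}\frac{r_{il}^2}{a_{l\to i}(k-1)},\qquad
b_{i\to j}(k)=b_i+\sum_{l\in\mathcal N_i\setminus j}\frac{r_{il}\,b_{l\to i}(k-1)}{a_{l\to i}(k-1)}. \tag{1}
$$

The same two expressions, summed over all of $\mathcal N_i$, define $1/p_i(k)$ and $\mu_i(k)/p_i(k)$. Here $p_i(k)$ and $\mu_i(k)$ are the estimates of the marginal variance and mean, with $p_i(0)=1$ and $\mu_i(0)=b_i$.

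Write $p=\lim_k p(k)$. The *rates* of the means and of the variances are

$$
\hat\lambda(A)=\max_b\ \limsup_{k\to\infty}\|\mu(k)-\mu\|^{1/k},\qquad
\nu(A)=\limsup_{k\to\infty}\|p(k)-p\|^{1/k}.
$$

A smaller rate means faster convergence. Our goal is to find how small $\hat\lambda(A)$ can be.

## III. Edge Correlations and the Non-Backtracking Matrix

The material in this section is largely known [3], [4], [7], [8], and Lemma 2(b) is essentially [12, Theorem 4(a)]. We include proofs in the form needed later.

Index vectors by the $2m$ directed edges. Let $J$ reverse edges, let $K$ be the $2m\times n$ matrix with $(K^Tx)_i=\sum_l x_{l\to i}$, and put $S=KK^T-I$. Then

$$
(JSx)_{i\to j}=\sum_{l\in\mathcal N_i\setminus j}x_{l\to i}.
$$

For real weights $w_{ij}=w_{ji}$, the matrix $W=\operatorname{diag}(w)J$ is symmetric with eigenvalues $\pm w_e$. The *non-backtracking matrix* is $B(w)=WS$.

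The *core* of $\mathcal G$ is what remains after repeatedly deleting leaves. Let it have $m_0$ edges, with $m_0=0$ for a tree. Since $S$ has one block $\mathbf 1\mathbf 1^T-I$ for each node, $|\det S|=\prod_i(d_i-1)$. Directed edges outside the core contribute only nilpotent diagonal blocks to a block triangular form of $JS$. Hence, if $u$ has no zero entry, $\operatorname{diag}(u)JS$ has exactly $2m_0$ nonzero eigenvalues, namely those of its core block.

**Lemma 1.** *Define the $n\times n$ matrix $H_w(z)$ by*

$$
H_w(z)_{ii}=1+\sum_{j\in\mathcal N_i}\frac{z^2w_{ij}^2}{1-z^2w_{ij}^2},\qquad
H_w(z)_{ij}=-\frac{zw_{ij}}{1-z^2w_{ij}^2}\quad(i\ne j).
$$

*Then*

$$
\det(I-zB(w))=\prod_e(1-z^2w_e^2)\,\det H_w(z), \tag{2}
$$

$$
zK^T(I-zB(w))^{-1}WK=H_w(z)^{-1}-I. \tag{3}
$$

*Proof.* We have $I-zB=(I+zW)-zWKK^T$ and $H_w=I-zK^T(I+zW)^{-1}WK$. Apply Sylvester's determinant identity and the Woodbury formula. ∎

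Let $v>0$ be a Perron vector of $\bar R$, and put $\pi_{ij}=|r_{ij}|v_j/v_i$. Then $\sum_j\pi_{ij}=\bar\rho$ and $\pi_{ij}\pi_{ji}=r_{ij}^2$. For weights with $|c_e|<1$, let $A(c)$ be $H_c(1)$ scaled symmetrically to unit diagonal.

**Lemma 2.**

*(a) The precisions $a_{i\to j}(k)$ decrease to limits $a_{i\to j}\ge1-\bar\rho+\pi_{ij}$, and $1\le p_i(k)\le1/(1-\bar\rho)$. The **edge correlations** $c_{ij}=r_{ij}/\sqrt{a_{i\to j}a_{j\to i}}$ satisfy $|r_{ij}|\le|c_{ij}|<1$ and $A=A(c)$.*

*(b) Conversely, if $0<|c_e|<1$ and $A(c)$ is walk-summable, then $c$ is its vector of edge correlations, and $\rho(B(|c|))<1$.*

*(c) $\nu(A)=\rho(B(c^2))$, where the square is taken entrywise.*

*Proof.* (a) The precision update is monotone, and $a_{l\to i}\ge\pi_{li}$ gives $r_{il}^2/a_{l\to i}\le\pi_{il}$. The bounds follow by induction. In the limit $1/p_i=a_{i\to j}-r_{ij}^2/a_{j\to i}$, so

$$
a_{i\to j}=\frac1{p_i(1-c_{ij}^2)},\qquad \frac{r_{ij}}{a_{i\to j}}=c_{ij}\sqrt{p_i/p_j}. \tag{4}
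$$

Substitution gives $H_c(1)_{ij}=\sqrt{p_ip_j}\,A_{ij}$. By (4), the matrices $\operatorname{diag}(r/a)JS$ and $\operatorname{diag}(r^2/a^2)JS$ are diagonally similar to $B(c)$ and $B(c^2)$.

(b) Put $p_i=H_c(1)_{ii}$ and $\phi_i=v_i/\sqrt{p_i}$, and define

$$
\xi_{j\to i}=\frac{|c_{ij}|(\phi_j-|c_{ij}|\phi_i)}{1-c_{ij}^2}.
$$

The inequality $\bar Rv<v$ says that $\sum_j\xi_{j\to i}<\phi_i$. Also $\xi_{i\to j}=|c_{ij}|(\phi_i-\xi_{j\to i})$. Hence $\xi>B(|c|)\xi$ entrywise.

Suppose that some $\xi_{i\to j}\le0$, and choose it with $\phi_i$ minimal. Then some $\xi_{l\to i}<0$, which gives $\phi_l<\phi_i$, a contradiction. Thus $\xi>0$ and $\rho(B(|c|))<1$.

The first formula in (4) defines a positive fixed point $a'$ of (1) with correlations $c$. By monotonicity $a\ge a'$. Subtracting the two fixed point equations gives

$$
0\le a-a'\le JS\operatorname{diag}(r^2/a'^2)(a-a').
$$

This matrix has spectral radius $\rho(B(c^2))<1$, so $a=a'$.

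(c) The vector $\delta(k)=a(k)-a\ge0$ satisfies

$$
\delta(k+1)=JS\operatorname{diag}\!\big(r^2/(a(k)a)\big)\delta(k),
$$

and it is positive on the core for all $k$. These matrices increase to one with spectral radius $\rho(B(c^2))$. Comparison with a nonnegative Perron vector of the core block shows that $\delta(k)$ has exactly this rate. Finally, $\|p(k+1)-p\|$ and $\|\delta(k)\|$ agree up to constant factors. ∎

Once the precisions have converged, the second recursion in (1) is a linear iteration with convergence factor

$$
\lambda(A):=\rho(B(c))<1 .
$$

**Lemma 3.** *Let $x_{i\to j}(-1)=-r_{ij}\mu_i$ and $x(k)=\operatorname{diag}(r/a(k))JS\,x(k-1)$ for $k\ge0$. Then*

$$
\mu_i(k)-\mu_i=p_i(k)\,(K^Tx(k-1))_i. \tag{5}
$$

*In particular, $\hat\lambda(A)\le\lambda(A)$.*

*Proof.* For $k\ge0$ put

$$
x_{i\to j}(k)=r_{ij}\,\frac{b_{i\to j}(k)+r_{ij}\mu_j}{a_{i\to j}(k)}-r_{ij}\mu_i.
$$

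Substituting $b_i=\mu_i-\sum_lr_{il}\mu_l$ in (1) gives the recursion and (5). The iteration matrices converge to a matrix similar to $B(c)$, which gives the inequality. ∎

## IV. Convergence Rate Analysis

### A. The Rate of the Standard Iteration

The error in (5) is observed only at the nodes, and it starts in a subspace of dimension $n$. Slow modes could therefore be invisible or never excited. We first show that this cannot make the rate zero, and that for almost every model it has no effect on the rate.

**Theorem 1.** *$\hat\lambda(A)=0$ if and only if $\mathcal G$ is a tree. If $\mathcal G$ has no leaves, then $\limsup_k\|\mu(k)-\mu\|^{1/k}>0$ for every $b\ne0$.*

*Proof.* On a tree $B(c)$ is nilpotent. Suppose that $\mathcal G$ is loopy, and let $D$ be the largest distance of a node from the core. For $k\ge D-1$, the messages entering the core have constant precisions and $x(k)=0$.

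Let $s_k=(y(k),x(k))$, restricted to the core, where $y(k)=r^2/a(k)$ and $y(-1)=0$. For $k\ge D-1$ we have $s_{k+1}=F(s_k)$, where $F(y,x)=(y',x')$ is given by

$$
y'_{i\to j}=\frac{r_{ij}^2}{\alpha_i-(JSy)_{i\to j}},\qquad
x'_{i\to j}=\frac{y'_{i\to j}}{r_{ij}}(JSx)_{i\to j}.
$$

Here the $\alpha_i$ are constants, and $J,S,K$ refer to the core. As $JS$ is now invertible, $F$ has a rational inverse, which is regular wherever $y'$ has no zero entry. The orbit converges to a fixed point $s_*$, at which $F$ and $F^{-1}$ are regular. Put $h(y,x)=K^Tx$, and suppose that $\|h(s_k)\|^{1/k}\to0$.

*Step 1: $h(s_k)=0$ for all large $k$.* Composition with $F$ is an automorphism $\sigma$ of the Noetherian ring of rational functions regular at $s_*$. Let $\mathcal I$ be the ideal generated by all $\sigma^jh_i$ with $j\ge0$. The chain $\mathcal I\subseteq\sigma^{-1}\mathcal I\subseteq\cdots$ stabilises, so $\sigma\mathcal I=\mathcal I$. Thus each $h_i$ is a finite combination of the $\sigma^jh_l$ with $j\ge1$. Consequently there are $N$ and $C\ge1$ such that, for all large $k$,

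$$
\|h(s_k)\|\le C\max_{1\le j\le N}\|h(s_{k+j})\|.
$$

Iterating from a nonzero $h(s_k)$ would give $\limsup\|h(s_k)\|^{1/k}\ge1/C$.

*Step 2: $h(s_k)=0$ for all $k\ge D-1$.* The Zariski closures of the tails $\{s_l:l\ge k\}$ stabilise at a set $Z$, on which $h$ vanishes. The map $F^{-1}$ sends a Zariski dense subset of $Z$ into $Z$. It therefore sends into $Z$ every point of $Z$ whose $y$-part has no zero entry. Descending induction gives $s_k\in Z$ for all $k\ge D-1$.

By (5), we conclude that $\mu_i(k)=\mu_i$ for all core nodes $i$ and all $k\ge D$.

*Step 3: contradiction.* Take $b$ to be the unit vector at a node at distance $D$ from the core, and let $i$ be the nearest core node. Then $\mu_i=\mu_i(D)\ne0$, while $\mu_j=\mu_j(D)=0$ at every other core node. For a core neighbour $j$ of $i$, the mean also vanishes on the trees attached to $j$. Row $j$ of $A\mu=b$ then gives $r_{ij}\mu_i=0$, which is false.

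If there are no leaves, then $D=0$, and for any $b$ the assumption gives $\mu(0)=\mu(1)=\mu$. Hence $b=\mu$ and $R\mu=0$, so that $\mu_i=\mu_i(1)=\mu_i/(1-\sum_jr_{ij}^2)$. This forces $b=0$. ∎

The next proof uses a composition operator on holomorphic functions, in the manner of Ruelle [13].

**Theorem 2.** *On every graph, $\hat\lambda(A)=\lambda(A)$ for Lebesgue almost every walk-summable $A$.*

*Proof.* Assume that $\mathcal G$ is loopy, and fix a walk-summable $R$ whose edge weights have distinct moduli. By polar coordinates, it suffices to prove the equality for $I-tR$ for all but countably many $t\in(0,1)$.

*Step 1: a generating function.* For complex $|t|<1$ and $g$ in the polydisc $\Omega=\{|g_{i\to j}|<1/\pi_{ij}\}$, put

$$
F_t(g)_{i\to j}=\Big(1-t^2\sum_{l\in\mathcal N_i\setminus j}r_{il}^2g_{l\to i}\Big)^{-1},\qquad M(g)=\operatorname{diag}(rg)JS .
$$

Since $|F_t(g)_{i\to j}|\le1/(1-\bar\rho+\pi_{ij})$, all the maps $F_t$ send $\Omega$ into one compact subset. For real $t$, the iterates $g(k)=F_t^k(\mathbf 1)$ are the reciprocal precisions of $I-tR$. By Vitali's theorem they converge, for all $|t|<1$, to a fixed point $g_*(t)$. It is holomorphic in $t$ and has no zero entry.

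Put $M_*(t)=M(g_*(t))$ and $X=\operatorname{diag}(r)JK$, and define

$$
\Phi(z,t)=\sum_{k\ge0}z^kK^TM(g(k-1))\cdots M(g(0))X .
$$

By Lemma 3, $t/\hat\lambda(I-tR)$ is the radius of convergence of $\Phi(\cdot,t)$, whereas $\lambda(I-tR)=t\rho(M_*(t))$. It therefore suffices to show, for all but countably many $t$, that $\Phi(\cdot,t)$ has a pole at $1/\zeta$ for every nonzero eigenvalue $\zeta$ of $M_*(t)$.

On the Hilbert space of square integrable holomorphic row vectors on $\Omega$, define

$$
(L_tf)(g)=f(F_t(g))M(g).
$$

This operator is compact by Montel's theorem, and it is holomorphic in $t$. Row by row, $\Phi(z,t)=((I-zL_t)^{-1}K^T)(\mathbf 1)X$. Approximate $L_t$ locally by an operator of finite rank and apply Cramer's rule. This shows that $\Phi$ is jointly meromorphic on $\mathbb C\times\{|t|<1\}$, and meromorphic in $z$ for each $t$.

Moreover, every eigenvalue of $M_*(t)$ lies in the spectrum of $L_t$. Indeed, if $M_*(t)u=\zeta u$, then $f\mapsto f(g_*(t))u$ is an eigenvector of the transpose of $L_t$.

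*Step 2: small $t$.* Since $L_0f=f(\mathbf 1)M(\cdot)$, the operator $L_0$ has the same $2m_0$ nonzero eigenvalues as $B(r)$. Each of them is observable and controllable in the system $(B(r),X,K^T)$.

To see this, note that $B(r)u=\zeta u$ and $K^Tu=0$ make $u$ an eigenvector of $W=\operatorname{diag}(r)J$. Such a vector is supported on a single undirected edge, which contradicts $K^Tu=0$. A left eigenvector $u$ with $uX=0$ and $\zeta\ne0$ satisfies $uW=-\zeta u$ and $uK=0$, and is excluded in the same way.

Choose $\epsilon>0$ below the moduli of these eigenvalues. For small $t$, the spectral projection $\Pi_t$ of $L_t$ for $|\zeta|>\epsilon$ has rank $2m_0$ and is continuous in $t$. Put

$$
\Psi_k(t)=(L_t^k\Pi_tK^T)(\mathbf 1)X.
$$

The block Hankel matrix $(\Psi_{i+j}(t))_{0\le i,j<2m_0}$ has rank $2m_0$ at $t=0$, and hence for all small $t$. This realisation is therefore minimal, so each of its eigenvalues gives a pole of $\Phi(\cdot,t)$. For small $t$, these eigenvalues include all the nonzero eigenvalues of $M_*(t)$.

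*Step 3: continuation.* The polynomial $\det(I-zM_*(t))$ has degree $2m_0$ in $z$ for every $t$. Its zero set is thus a finite branched cover of the disc, and every irreducible component passes over all small $t$. By Step 2 and the identity theorem, each component lies in the polar set of some entry of $\Phi$.

A meromorphic function of two variables tends to infinity at every point of its polar set, except at a discrete set of indeterminacy points. Discarding the $t$-coordinates of these points completes the proof. ∎

### B. Lower Bounds

Order the moduli of the edge correlations as $c_1\le\cdots\le c_m$.

**Lemma 4.** *If $m>n$, the spectrum of $B(c)$, counted with multiplicity, contains real numbers $\zeta_j^+>0>\zeta_j^-$, $1\le j\le m-n$, such that*

$$
c_j\le|\zeta_j^\pm|\le c_{j+n}.
$$

*Proof.* Write $I-zB(c)=WC(z)$, where $C(z)=W^{-1}+zI-zKK^T$. For real $z$ this matrix is symmetric. Let $\kappa_1(z)\le\kappa_2(z)\le\cdots$ be its eigenvalues.

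For $j\le m$, the $j$-th smallest eigenvalue of $W^{-1}$ is $-1/c_j$. Since $KK^T$ is positive semidefinite of rank $n$, Weyl's inequalities give, for $z>0$,

$$
z-1/c_j\le\kappa_{j+n}(z)\le z-1/c_{j+n}.
$$

Hence $\kappa_{j+n}$ has a zero $z_j\in[1/c_{j+n},1/c_j]$. Put $\zeta_j^+=1/z_j$. If several $z_j$ coincide, the kernel of $C(z_j)$ has at least the corresponding dimension. The negative eigenvalues are obtained by replacing $c$ with $-c$. ∎

**Theorem 3.** *For every choice of signs,*

$$
\lambda(A)^2\ge\frac1n\sum_{j=1}^{m-n}c_j^2. \tag{6}
$$

*If $\mathcal G$ has no leaves, then also*

$$
\lambda(A)^{2n}\ge\prod_{i=1}^n(d_i-1)\prod_{j=1}^nc_j^2. \tag{7}
$$

*Both bounds remain valid with the ordered moduli of the $r_{ij}$ in place of the $c_j$.*

*Proof.* We may assume $m\ge n$. Remove the eigenvalues in Lemma 4, and call the remaining ones $\omega_1,\dots,\omega_{2n}$. There is no closed non-backtracking walk of length two, so $\operatorname{tr}B(c)^2=0$. Therefore

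$$
2n\lambda^2\ge-\sum_i\omega_i^2=\sum_{j,\pm}(\zeta_j^\pm)^2\ge2\sum_{j=1}^{m-n}c_j^2 .
$$

Next, $|\det B(c)|=\prod_i(d_i-1)\prod_{j\le m}c_j^2$, while the removed eigenvalues have product at most $\prod_{j>n}c_j^2$ in modulus. This gives (7). The last statement follows from $|c_e|\ge|r_e|$. ∎

Thus rate $\lambda$ is possible only if the couplings outside the $n$ strongest edges have total square at most $n\lambda^2$. We now identify the fastest models.

**Theorem 4.** *Suppose that every degree is at least $d\ge2$ and that $|r_{ij}|\ge r>0$ on every edge. Then*

$$
\lambda(A)\ge\gamma:=\frac{2r\sqrt{d-1}}{1+\sqrt{1-4(d-1)r^2}}. \tag{8}
$$

*Equality holds if and only if $\mathcal G$ is $d$-regular and $R=r\Sigma$ for a signed adjacency matrix $\Sigma$ with $\|\Sigma\|\le2\sqrt{d-1}$. Moreover, $\hat\lambda(A)=\lambda(A)$ whenever $\mathcal G$ is regular and all the couplings have the same modulus.*

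*Proof.* We have $2r\sqrt{d-1}\le dr\le\bar\rho<1$. Let $a_*$ be the larger root of $a=1-(d-1)r^2/a$. The largest limiting precision $\bar a$ satisfies $\bar a\le1-(d-1)r^2/\bar a$, so $\bar a\le a_*$. Hence $c_1\ge r/a_*$, and (7) gives $\lambda\ge\sqrt{d-1}\,r/a_*=\gamma$.

Equality forces $d_i=d$ for all $i$, and $c_1=r/a_*$. So some edge has $|r_{ij}|=r$ and $a_{i\to j}=a_{j\to i}=a_*$. By (1), the equality $a_{i\to j}=a_*$ implies $|r_{il}|=r$ and $a_{l\to i}=a_*$ for all $l\in\mathcal N_i\setminus j$. Induction on the distance from this edge shows that every coupling has modulus $r$.

Now let $R=r\Sigma$ on a $d$-regular graph. At each iteration all the precisions are equal, and they converge to $a_*$. Thus $B(c)=(r/a_*)B(\Sigma)$, and

$$
H_\Sigma(z)=\frac{I-z\Sigma+(d-1)z^2I}{1-z^2}.
$$

By (2), the eigenvalues of $B(\Sigma)$ are $\pm1$, each $m-n$ times, together with the roots of $\zeta^2-\sigma\zeta+d-1=0$ for the eigenvalues $\sigma$ of $\Sigma$. The larger root has modulus $\sqrt{d-1}$ if $|\sigma|\le2\sqrt{d-1}$, and greater modulus otherwise. This proves the equality statement.

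Finally, by (3) and (5), $\hat\lambda$ equals $r/a_*$ divided by the radius of convergence of $H_\Sigma(z)^{-1}$. A root $\zeta$ of largest modulus gives a pole at $1/\zeta$. Indeed, the factor $1-z^2$ vanishes there only if $\zeta=\pm1$. In that case $d=2$ and the root is double, so a pole remains. ∎

A signing with $\|\Sigma\|\le2\sqrt{d-1}$ is called *Ramanujan*. Every bipartite $d$-regular graph has one [14], so (8) is attained for all $d\ge2$ and $r<1/d$. By Theorem 2, the bounds (6)–(8) hold for $\hat\lambda$ for almost every model.

### C. Acceleration by Additional Loops

If all $r_{ij}\ge0$, adding nodes with nonnegative couplings cannot decrease $\lambda$. One might expect a slow subnetwork to impose some lower bound for general signs too. We show that it imposes none.

The idea is to move the zeros of (2) to infinity by a symmetric feedback term, and then to build this term from paths. The first step is analogous to stabilisation by a stable controller [15]. The second uses many weak parallel copies, in the spirit of the splitting in [16].

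Write $H=H_c$ and $q(z)=\prod_e(1-z^2c_e^2)$, and let $\hat H=H\oplus I_{2m}$.

**Lemma 5.** *Suppose that the $|c_e|$ are distinct, and let $0<s<1/\max\{\lambda(A),c_m\}$. For every $\eta>0$ there is an entire symmetric matrix function $E(z)=\sum_{l\ge3}E_lz^l$ with real coefficients such that:*

- *$\|E(z)\|\le\eta$ for $|z|\le s$;*
- *$q(z)\det(\hat H(z)+E(z))$ extends to an entire function without zeros.*

*Proof.* Let $t$ range over the $2m$ distinct numbers $\pm c_e$, and use these numbers to index the last $2m$ coordinates. For $t=\pm c_{ij}$, put $k_t=(e_i\mp e_j)/\sqrt2\in\mathbb R^{n+2m}$, where $e_i$ is a unit vector. Then

$$
\hat H(z)=I+\sum_t\frac{zt}{1-zt}k_tk_t^T .
$$

Put $\Delta(z)=I_n\oplus\operatorname{diag}_t\big((1-zt)^{-1}\big)$, so that $\det\Delta=1/q$.

By (2), $H$ is holomorphic and invertible on a neighbourhood of the disc $|z|\le s$. Solve $U'=\frac12UH^{-1}H'$ there, with $U(0)=I$. Then $U^TU=H$, because both sides solve

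$$
Y'=\tfrac12H'H^{-1}Y+\tfrac12YH^{-1}H',\qquad Y(0)=I.
$$

Thus $T_0=U\oplus\operatorname{diag}_t(\sqrt{1-zt})$ is invertible on the disc, has real Taylor coefficients, and satisfies $\hat H=T_0^T\Delta T_0$.

Let $X_L$ be the Taylor polynomial of $T_0^{-1}T_0'$ of degree $L\ge1$. Solve $T_L'=T_LX_L$ with $T_L(0)=I$. The solution is entire and everywhere invertible, and it is real with positive determinant on the real axis. Also $T_L-T_0=O(z^3)$ at the origin, and $T_L\to T_0$ uniformly on the disc. Fix a large $L$.

For each $t$, choose a real matrix $Q_t$ with positive determinant whose row $t$ is $k_t^T$. By polar decomposition, there are real matrices $Y_t,Z_t$ with

$$
T_L(1/t)^{-1}Q_t=e^{Y_t}e^{Z_t}.
$$

Let $\ell_t$ be the Lagrange polynomials for the points $1/t$. For an integer $L'\ge3$, set

$$
Y(z)=\sum_t(zt)^{L'}\ell_t(z)Y_t,\qquad Z(z)=\sum_t(zt)^{L'}\ell_t(z)Z_t,\qquad T=T_Le^Ye^Z .
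$$

Then $T$ is entire and invertible, with $T(1/t)=Q_t$ and $T-T_0=O(z^3)$. Since $s|t|<1$, the function $T$ tends to $T_L$ uniformly on the disc as $L'\to\infty$.

Define $E=T^T\Delta T-\hat H$. At $z=1/t$, both terms have principal part $k_tk_t^T/(1-zt)$, so $E$ is entire. It is symmetric, has real coefficients and is $O(z^3)$. It is as small as we wish on the disc, and $q\det(\hat H+E)=(\det T)^2$. ∎

**Theorem 5.** *Let $A$ be walk-summable, and let $\max\{\lambda(A),c_m\}<\theta<1$. For all $\varepsilon,\delta>0$ there is a walk-summable model*

$$
A'=I-R'=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}
$$

*on a connected graph containing $\mathcal G$ as an induced subgraph, with the first block indexed by $\mathcal G$, such that:*

*(i) $\hat\lambda(A')\le\lambda(A')\le\varepsilon$;*

*(ii) $\|A_{11}-A\|\le\delta$ and $\|A_{12}\|\le\delta$, and the marginal information matrix $A_{11}-A_{12}A_{22}^{-1}A_{21}$ is within $\delta$ of $A$;*

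*(iii) $\rho(\bar R')\le\max\{\bar\rho,\,2\theta/(1+\theta^2)\}+\delta$;*

*(iv) $\nu(A')\ge\nu(A)-\delta$.*

*Proof.* By Lemma 2 and continuity, we may first perturb $c$ so that the $|c_e|$ are distinct. Fix $s$ with $1/\theta<s<1/\max\{\lambda(A),c_m\}$, and take $E$ from Lemma 5 for a small $\eta$.

*Step 1: the network.* Add $2m$ isolated nodes to $\mathcal G$, giving $n_1=n+2m$ *terminals*. Fix integers $L$ and $N$. For each ordered pair $(u,u')$ of terminals and each $3\le l\le L$ with $(E_l)_{uu'}\ne0$, attach $N$ paths of length $l$ from $u$ to $u'$, with new interior nodes. When $u=u'$ these paths are cycles.

Give the $l-2$ inner edges of each path the weight $\theta$. Give its two end edges a common modulus $\beta$, and choose their signs so that the product of all $l$ weights is $-(E_l)_{uu'}/(2N)$. Keep the weights $c$ on $\mathcal G$, and call the resulting weight vector $c'$.

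Cauchy's estimate gives $|(E_l)_{uu'}|\le\eta s^{-l}$. Therefore

$$
\sum_{\text{end edges}}\beta^2=\sum_{u,u',l}|(E_l)_{uu'}|\,\theta^{2-l}\le\frac{n_1^2\,\eta}{s\theta-1}, \tag{9}
$$

uniformly in $L$ and $N$. For small $\eta$ we may thus define $A'=A(c')$.

*Step 2: the model is close to $A$.* Let $c^\circ$ be $c'$ with the end weights set to zero. Then $A(c^\circ)$ is the direct sum of $A$, an identity matrix and one block for each path. The absolute coupling matrix of a path block is diagonally similar to a nonnegative matrix with row sums $\theta$ or $2\theta/(1+\theta^2)$. Its spectral radius is therefore at most $2\theta/(1+\theta^2)$.

By (9), $H_{c'}(1)-H_{c^\circ}(1)$ has Frobenius norm $O(\sqrt\eta)$. The diagonal entries of both matrices are at least one, and the absolute row sums of $H_{c^\circ}(1)$ are bounded. Hence the entrywise modulus of $A'-A(c^\circ)$ has norm $O(\sqrt\eta)$, uniformly in $L$ and $N$.

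For small $\eta$ this gives (iii) and walk summability. It also gives (ii), since $\|A_{22}^{-1}\|\le1/(1-\rho(\bar R'))$. By Lemma 2(b), $c'$ is the vector of edge correlations of $A'$. As $B(c^2)$ is a principal submatrix of $B(c'^2)$, Lemma 2(c) gives (iv). Now fix $\eta$.

*Step 3: the rate.* In $I-zB(c')$, eliminate all directed edges of each path except the last one in each direction. The eliminated block is unit triangular, so the determinant is unchanged. The path now acts as a single edge, with $zw_e$ replaced by

$$
f=-(E_l)_{uu'}z^l/(2N).
$$

The computation in Lemma 1 applies also to parallel edges and loops. It shows that this path contributes the factor $1-f^2$ to (2), and adds to $\hat H$ the matrix

$$
\frac{f^2(e_ue_u^T+e_{u'}e_{u'}^T)-f(e_ue_{u'}^T+e_{u'}e_u^T)}{1-f^2}.
$$

Fix a circle $|z|=s_1>\max\{1/\varepsilon,1/c_1\}$. As $N\to\infty$, the product of the factors $1-f^2$ tends to one, and the sum of the added matrices tends to $\sum_{l=3}^LE_lz^l$. Both limits are uniform on the circle.

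Choosing first $L$ and then $N$ large, we make $\det(I-zB(c'))$ arbitrarily close on the circle to the zero-free entire function $q\det(\hat H+E)$. By Rouché's theorem it has no zero in $|z|\le s_1$. Thus $\lambda(A')\le\varepsilon$, and Lemma 3 gives (i).

Finally, discard any components not connected to $\mathcal G$. This preserves (i)–(iv). ∎

On a regular graph with couplings of equal modulus, Lemma 2(c) gives $\nu=\gamma^2\le\hat\lambda^2$, so the variances converge at least twice as fast as the means. Theorem 5 shows that in general this order can be reversed by any margin.

## V. Illustrating Examples

The first example is the complete bipartite graph $K_{4,4}$ with $|r_{ij}|=0.2$. Here $\rho(\bar R)=0.8$ for every sign pattern. Positive couplings give $\hat\lambda\approx0.6972$. By Theorem 4, no sign pattern gives a rate below $\gamma\approx0.4025$. Signs taken from a $4\times4$ Hadamard matrix have $\|\Sigma\|=2\le2\sqrt3$, and they attain this value. In every case $\nu=\gamma^2\approx0.1620$.

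The second example shows acceleration on the five-node graph $K_{2,3}$, which is used in [6] to illustrate the unwrapped tree. Let $t_1,t_2,t_3$ be the products of the edge correlations along its three paths. If all $|c_e|\le1/4$, the model is walk-summable. The reduction in Step 3 above gives

$$
\det(I-zB(c))=\big(1-(t_1t_2+t_1t_3+t_2t_3)z^4\big)^2-4(t_1t_2t_3)^2z^{12}.
$$

Let $t_1,t_2>0$. Without the third path, the graph is a four-cycle and $\lambda=(t_1t_2)^{1/4}$. Adding a third path with $t_3=-t_1t_2/(t_1+t_2)$ cancels the $z^4$ term and multiplies $\lambda$ by

$$
\left(\frac{4t_1t_2}{(t_1+t_2)^2}\right)^{1/12}.
$$

For $t_1=1/16$ and $t_2=1/1600$, the rate falls from about $0.0791$ to about $0.0604$.

## VI. Conclusions

We have studied the fastest possible convergence of Gaussian BP on walk-summable networks. The rate is zero only on trees, and it obeys lower bounds that no choice of signs can violate. Ramanujan signings of regular graphs are exactly the fastest models for a given minimum degree and coupling strength. On the other hand, weakly attached loops can reduce the rate of any model below any positive number, while changing its distribution arbitrarily little.

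Two limitations remain. First, the bounds (6)–(8) hold for $\lambda$ for every model, but we have transferred them to $\hat\lambda$ only for almost every model and for regular models with couplings of equal modulus. For the other models we have shown only that $\hat\lambda>0$ when the graph is loopy. Second, the acceleration in Theorem 5 is asymptotic and uses large networks with large degrees. Whether it can be achieved with bounded degrees is open.
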